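# On the resistance of score matching and MIC to outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression models with fat-tailed, possibly unnormalized error densities are often adopted for the sake of robustness. They can be fitted by score matching and compared by the criterion MIC of Bian, Chan, Cheng and Tong. We determine how many outliers these two procedures withstand. For symmetric errors with regular tails, the score matching estimate has a positive limiting breakdown point exactly when the heaviest tail in the error family is exponential. With heavier tails, and in the Baker family, the estimate does not exist. With logistic errors its breakdown point is 1/2. A normal × logistic family keeps this value and is fully efficient at the normal distribution. Selection is much more fragile than estimation. With its BIC-type factor, MIC stays consistent against adversarial outliers up to a sharp threshold of $\tau\log n$, where $\tau$ depends only on the shape of the error density. We prove that the supremum of $\tau$ over all error densities is $\max_\vartheta \vartheta\cos^2\vartheta/(\vartheta+\cot\vartheta)\approx0.2204$.

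**Keywords:** Breakdown point, Fisher information, Hyvärinen score, Nested models, Unnormalized probability densities

## 1 Introduction

Fat-tailed error distributions are a standard protection against outliers. Some convenient ones, such as the normal × $t$ probability density function (PDF) of Baker (2022), have intractable normalizing constants. Score matching (Hyvärinen 2005) fits them without that constant, and Matsuda et al. (2021) derived a bias-corrected information criterion from it.

Bian et al. (2025) replaced the bias correction by a multiplying factor. They proved that the resulting criterion, MIC, is consistent for nested models with compact parameter spaces. Their main applications are regressions and autoregressions with Baker errors, motivated in part by robustness. However, the link between fat tails and robustness comes from likelihood theory. It is natural to ask which error PDFs make score matching and MIC resistant to outliers, and to how many.

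Earlier work has mostly sought robustness by modifying score matching. Dawid et al. (2016) and Barp et al. (2019) studied influence functions of estimates based on scoring rules. The latter showed that score matching can behave poorly with heavy tails and with outliers, and proposed weighted versions. Schwank et al. (2025) used a geometric median of means in exponential families. Closest to our setting, Jewson and Rossell (2022) used the Hyvärinen score to learn the cut-off of Tukey's loss, with the normal model as a boundary case. Their theory also assumes a compact parameter space. We know of no calculation of the breakdown point of unmodified score matching with unknown scale, or of the number of outliers that MIC tolerates.

In this paper, we give both quantities in closed form. The limiting breakdown point is $\min(b,1-b)$ for an explicit number $b$ attached to the error family. It equals the optimal value $1/2$ for the logistic PDF, and it vanishes for both lighter and heavier tails than exponential. The tolerance of MIC is the ratio of the Fisher information of the errors to the oscillation of their Hyvärinen score, multiplied by the penalty. We also prove a sharp universal bound on this ratio.

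The form $\min(b,1-b)$, and the idea of treating collapse and explosion of the scale separately, come from the theory of S-estimates and constrained M-estimates (Rousseeuw and Yohai 1984; Mendes and Tyler 1996). High breakdown with high or full efficiency was achieved by Yohai (1987), Agostinelli and Markatou (1998) and Gervini and Yohai (2002), starting from a preliminary robust fit. Here both properties come from maximizing the ordinary score matching objective, with no tuning constant or preliminary fit. Robust versions of Schwarz's criterion go back to Machado (1993). Counting the outliers needed to reverse a decision is familiar in testing (He et al. 1990; Ke and Avella Medina 2026).

Section 2 sets out the models and notation. Section 3 states the results, and Section 4 applies them to specific error PDFs. Section 5 discusses their scope. All proofs are in Appendix A.

## 2 Score Matching for Regression

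### 2.1 The Objective Function

Consider the model
$$y=x^T\beta+s\varepsilon ,$$
where $x\in\mathbb R^p$ has first coordinate 1 and the PDF of $\varepsilon$ is proportional to $f_\eta$. The parameter $\theta=(\beta,s,\eta)$ ranges over $\Theta=\mathbb R^p\times(0,\infty)\times\mathcal H$. Put
$$\psi_\eta=-f_\eta'/f_\eta,\qquad w_\eta=2\psi_\eta'-\psi_\eta^2 .$$
The objective $W=-(\partial_y\log q)^2-2\partial_y^2\log q$ of Bian et al. (2025), applied to the conditional PDF $q$ of $y$, is
$$W(\theta)=s^{-2}\,w_\eta\{(y-x^T\beta)/s\}. \tag{2.1}$$

**Assumption 1.** $\mathcal H$ is a compact convex subset of a Euclidean space, possibly a single point. Each $f_\eta$ is positive, even, integrable and twice continuously differentiable, and $w_\eta(z)$ is continuous in $(z,\eta)$.

**Assumption 2.** For each $\eta$, the limit $w_\eta(\infty)=\lim_{z\to\infty}w_\eta(z)$ exists in $[-\infty,\infty]$, and
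$$\limsup_{z\to\infty,\ \eta'\to\eta}w_{\eta'}(z)\le w_\eta(\infty).$$

For a single PDF, Assumption 2 only excludes oscillating tails. The next lemma identifies the limit.

**Lemma 1.** *Let $f$ be positive, integrable and twice continuously differentiable on $\mathbb R$, with $\psi$ and $w$ as above.*

1. *$\sup w>0$.*
2. *If $w(\infty)$ exists, then $w(\infty)=-c^2$, where $c=\lim_{z\to\infty}\psi(z)=\lim_{z\to\infty}\{-z^{-1}\log f(z)\}\in[0,\infty]$.*
3. *If $w\ge-t^2$ on $\mathbb R$ for some $t\ge 0$, then $|\psi|\le t$.*

Write $c(\eta)$ for the tail rate of $f_\eta$. We call the tail *heavy* if $c(\eta)=0$, *exponential* if $0<c(\eta)<\infty$, and *light* if $c(\eta)=\infty$. Define
$$\bar w(\eta)=\max_z w_\eta(z),\qquad b=\min_{\eta\in\mathcal H}\frac{c(\eta)^2}{c(\eta)^2+\bar w(\eta)}, \tag{2.2}$$
where the ratio is 1 if $c(\eta)=\infty$. The minimum is attained, by Lemma 2 below. An ideally placed observation gains $\bar w$ and a remote one loses $c^2$. Thus $b$ is the smallest fraction of ideally placed observations that can offset all the others being remote.

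### 2.2 GIC Estimate and MIC

For a sample $Z=\{(x_i,y_i)\}_{i=1}^n$, let $W_i(\theta)$ be (2.1) at the $i$th row, and let
$$GIC(\theta)=\frac1n\sum_{i=1}^nW_i(\theta).$$
Following Bian et al. (2025), we call a global maximizer a maximum GIC estimate (MGICE). This is the score matching estimate.

Let $1\le p_1<\cdots<p_K=p$, and let $M_k$ be the model that uses the first $p_k$ coordinates of $x$. With $G_k=\sup_{M_k}GIC$, the criterion selects the $k$ that maximizes
$$MIC(k)=C(n,k)\,G_k ,$$
where $C(n,k)>0$. The conditions under which Bian et al. prove consistency include
$$C(n,k)\to1,\qquad n\log\{C(n,k)/C(n,k+1)\}\to\infty . \tag{2.3}$$
Their criterion MIC2 takes $C(n,k)=n^{-\#(M_k)/n}$, where $\#(M_k)$ is the number of parameters.

### 2.3 Contaminated Samples

Let $\mathcal B_m(Z)$ be the set of samples obtained by replacing at most $m$ rows of $Z$ by arbitrary rows, keeping the intercept entry equal to 1. We say that the MGICE *resists $m$ outliers* if it exists for every sample in $\mathcal B_m(Z)$ and all the resulting values of $(\hat\beta,\log\hat s)$ lie in one bounded set. As in Donoho and Huber (1983), the *breakdown point* is $m/n$ for the smallest $m$ that is not resisted.

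We say that $Z$ is in *general position* if $n>p$ and any $p+1$ of the vectors $(x_i^T,y_i)$ are linearly independent.

## 3 Resistance to Outliers

### 3.1 Breakdown of the MGICE

Our first result is deterministic.

**Theorem 1.** *Let Assumptions 1–2 hold, let $Z$ be in general position, and let $0\le m\le n-p$.*

1. *If $m<nb-p$, the MGICE exists for every sample in $\mathcal B_m(Z)$.*
2. *If $m<\min\{nb-p,\ n(1-b)\}$, it resists $m$ outliers.*
3. *If $m>nb-p$, then $\sup GIC=\infty$ for some sample in $\mathcal B_m(Z)$.*
4. *If $m>n(1-b)$, it does not resist $m$ outliers.*

*In (3) and (4), only responses need to be altered. Consequently, the breakdown point differs from $\min(b,1-b)$ by at most $p/n$.*

**Corollary 1.** *Let Assumptions 1–2 hold, let $Z$ be in general position, and let $n\ge p+2$ and $K\ge2$.*

1. *If some $f_\eta$ has a heavy tail, then $MIC(k)=\infty$ for every $k$, even without outliers.*
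2. *If every $f_\eta$ has a light tail, one outlier breaks the MGICE down. One outlier can also make MIC select $M_K$, whatever the factor $C(n,k)$.*
3. *In all other cases, $\min(b,1-b)>0$.*

A shape family enters only through the minimum in (2.2). Light-tailed members can therefore be added to it without changing $b$. We exploit this in Section 4.3.

### 3.2 Consistency without Compactness

We now let the uncontaminated sample be random.

**Assumption 3.** The rows of $Z$ are independent copies of $(x,y)$, where $y=x^T\beta^*+s^*\varepsilon$ and $\varepsilon$ is independent of $x$ with PDF proportional to $f_*=f_{\eta^*}$. All moments of $x$ are finite, and $P(v^Tx=0)=0$ for every $v\ne0$. Distinct pairs $(s,\eta)$ give distinct error distributions.

**Assumption 4.** The function $\psi_\eta(z)$ and its partial derivatives in $(z,\eta)$ up to order three are continuous and bounded by a polynomial in $|z|$, uniformly in $\eta$.

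Write $\psi_*$ and $w_*$ for the functions attached to $f_*$.

**Proposition 1.** *Under Assumptions 1–4 with $b>0$, the MGICE over $\Theta$ exists with probability tending to one and is consistent. Moreover,*
$$\sqrt n(\hat\beta-\beta^*)\xrightarrow{dist}N\left(0,\ s^{*2}\,\frac{E\,w_*'(\varepsilon)^2}{\{E\,w_*''(\varepsilon)\}^2}\,(Exx^T)^{-1}\right).$$

The covariance has the usual sandwich form. What we need from the proposition is that $(\beta,s)$ is unrestricted and that $\eta^*$ may be a boundary point with singular information for the shape.

### 3.3 The Outlier Tolerance of MIC

For a PDF $f$, let $I(f)=\int\psi^2f$ be its Fisher information, and define
$$\omega(f)=\sup w-\inf w,\qquad \tau(f)=\frac{I(f)}{\omega(f)}, \tag{3.1}$$
with $\tau(f)=0$ if $\omega(f)=\infty$. An unnormalized $f$ is normalized before computing $I(f)$. Rescaling $f$ does not change $\tau(f)$.

Let $k_0$ be the smallest $k$ for which $M_k$ contains $\theta^*=(\beta^*,s^*,\eta^*)$. Suppose that $k_0<K$, and put
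$$a_n=n\log\{C(n,k_0)/C(n,k_0+1)\}.$$
By (2.3), $a_n\to\infty$ and $a_n=o(n)$.

**Theorem 2.** *Let Assumptions 1–4 and (2.3) hold, with $b>0$.*

1. *Suppose that $\omega(f_\eta)$ is finite and continuous at $\eta^*$. If $\limsup m_n/a_n<\tau(f_*)$, then, with probability tending to one, MIC selects $k_0$ on every sample in $\mathcal B_{m_n}(Z)$.*
2. *If $\liminf m_n/a_n>\tau(f_*)$, then, with probability tending to one, MIC selects an order larger than $k_0$ on some sample in $\mathcal B_{m_n}(Z)$.*
3. *Suppose that $x=(1,u,\ldots,u^{p-1})^T$ and that $f_*$ is log-concave with an exponential tail. Then (2) holds with outliers whose covariates have the same polynomial form.*

For a single error PDF, the condition on $\omega$ in (1) just says that the tail is exponential. The threshold $\tau(f_*)a_n$ does not depend on the design, on $s^*$, or on the sizes of the nonzero coefficients. Its freedom from $s^*$ is due to the multiplicative form of MIC, which measures every gain relative to $G_{k_0}\approx I(f_*)/s^{*2}$.

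### 3.4 The Largest Possible Tolerance

One might hope to make $\tau(f)$ large by a good choice of $f$. The following inequality shows exactly how far this can go. Put
$$\varphi(\vartheta)=\frac{\vartheta\cos^2\vartheta}{\vartheta+\cot\vartheta},\qquad \tau^*=\max_{0<\vartheta<\pi/2}\varphi(\vartheta).$$
Numerically, $\tau^*\approx0.2204$, attained near $\vartheta=0.763$.

**Theorem 3.** *Let $f$ be a positive, twice continuously differentiable PDF on $\mathbb R$ with $w$ bounded. Define $\vartheta\in(0,\pi/2)$ by $\tan^2\vartheta=-\inf w/\sup w$. Then*
$$I(f)\le\varphi(\vartheta)\,\omega(f).$$
*The supremum of $\tau(f)$ over all such $f$ is $\tau^*$. It is approached by log-concave PDFs that satisfy Assumptions 1, 2 and 4.*

The limiting extremal PDF has a squared cosine in the centre and exponential tails. PDFs of this shape appear in Huber (1974) as minimizers of Fisher information under constraints on the distribution function.

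Theorems 2 and 3 together give the following statement.

**Corollary 2.** *In the setting of Theorem 2, let $p_{k_0+1}=p_{k_0}+1$. If $\rho>\tau^*$, then for every error PDF, $\lfloor\rho\log n\rfloor$ outliers can make MIC2 overfit with probability tending to one. If $0\le\rho<\tau^*$, there is an error PDF for which MIC2 is consistent against any $\lfloor\rho\log n\rfloor$ outliers.*

### 3.5 Multivariate Responses

The positive results do not extend to elliptical models. Let $d\ge2$, and consider the PDFs on $\mathbb R^d$ proportional to
$$\exp\{-V(\|A(y-\mu)\|)\},$$
where $\mu\in\mathbb R^d$ and $A$ is symmetric positive definite. Here GIC is the sample mean of $-\|\nabla\log q\|^2-2\Delta\log q$, with $q$ the model PDF.

**Theorem 4.** *Let $V$ be even and twice continuously differentiable, with $\exp\{-V(\|y\|)\}$ integrable on $\mathbb R^d$. Suppose that $V'(r)\to c\in[0,\infty]$ and $V''(r)=o\{1+V'(r)^2\}$ as $r\to\infty$. Fix any $y_1,\ldots,y_{n-1}$.*

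1. *If $c<\infty$, there is a $y_n$ for which $\sup GIC=\infty$.*
2. *If $c=\infty$, then any given compact set of parameters contains no MGICE once $\|y_n\|$ is large enough.*

Thus one outlier causes breakdown for all three types of tail.

## 4 Examples

### 4.1 Baker PDF

Let $f(z)=e^{-\alpha z^2/2}(1+z^2)^{-\kappa}$, so that $\psi(z)=\alpha z+2\kappa z/(1+z^2)$.

Suppose first that $\alpha>0$ is unrestricted. Fix $\kappa>0$, set the intercept to $y_1$ and the other coefficients to zero, and take $\alpha=s^2$. As $s\to0$, the value of $w$ tends to $4\kappa$ at rows with $y_i=y_1$ and to 0 at all other rows. Hence
$$ns^2\,GIC\to4\kappa\,\#\{i:y_i=y_1\}>0 .$$
So GIC is unbounded for every sample and every candidate model. The same calculation applies to autoregressions. This does not contradict the theorem of Bian et al. (2025), which assumes compactness. It does show that a numerical Baker fit cannot be a global maximum over $s,\alpha>0$.

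Suppose instead that $(\alpha,\kappa)$ lies in a compact rectangle in $(0,\infty)^2$. Then $w(z)\to-\infty$ uniformly and $b=1$. By Corollary 1, one outlier defeats both the MGICE and MIC.

### 4.2 Logistic and Related PDFs

Let $f(z)=\operatorname{sech}^\nu z$ with $\nu>0$ fixed. Then
$$\psi=\nu\tanh z,\qquad w=2\nu-\nu(\nu+2)\tanh^2z .$$
The variable $\tanh^2\varepsilon$ has the Beta$(1/2,\nu/2)$ distribution. Integration by parts gives $Ew''=E(w'\psi)$. By Proposition 1, the efficiency $e$ of $\hat\beta$ relative to maximum likelihood is therefore the squared correlation of $w'(\varepsilon)$ and $\psi(\varepsilon)$. The beta moments yield
$$b=\frac{\nu}{\nu+2},\qquad e=\frac{\nu(\nu+5)}{(\nu+2)(\nu+3)},\qquad \tau=\frac{\nu}{(\nu+1)(\nu+2)} .$$
The logistic PDF is the case $\nu=2$. Its MGICE has limiting breakdown point $1/2$, including against leverage points, and efficiency 70%. When the models grow by one coefficient at a time, the threshold for MIC2 is $(\log n)/6$ outliers.

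### 4.3 A Normal × Logistic PDF

Replace the $t$ factor in the Baker PDF by a logistic factor. Up to scale, the resulting family and its two limits are
$$f_\eta(z)=\exp\{-(1-\eta^2)z^2/2\}\operatorname{sech}^2(\eta z/\sqrt2),\qquad0\le\eta\le1 .$$
With $T=\tanh(\eta z/\sqrt2)$, we have
$$\psi_\eta=(1-\eta^2)z+\sqrt2\,\eta T,$$
$$w_\eta=2-2\eta^2T^2-\psi_\eta^2\le2-4\eta^2T^2-(1-\eta^2)^2z^2 .$$
The inequality is an equality at $\eta=1$ and verifies Assumption 2. We also obtain $\bar w(\eta)=2$, $c(1)^2=2$, and $c(\eta)=\infty$ for $\eta<1$. Hence $b=1/2$.

Assumptions 1 and 4 are immediate. The expansion $\psi_\eta(z)=z-\eta^4z^3/6+O(z^5)$ shows that $(s,\eta)$ is identifiable. At $\eta^*=0$ we have $w_*=2-z^2$, so the covariance in Proposition 1 is that of least squares.

**Corollary 3.** *The MGICE in the normal × logistic family has limiting breakdown point $1/2$. Under Assumption 3 with normal errors, $\hat\beta$ is asymptotically efficient.*

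Table 1 collects these values.

**Table 1.** Limiting breakdown point, efficiency of $\hat\beta$, and tolerance constant.

| Error family | Breakdown point | Efficiency | $\tau$ |
|---|---|---|---|
| Student $t$, or Baker with $\alpha>0$ free | no MGICE | – | – |
| Hyperbolic secant ($\nu=1$) | 1/3 | 1/2 | 1/6 |
| Logistic ($\nu=2$) | 1/2 | 7/10 | 1/6 |
| $\operatorname{sech}^4$ ($\nu=4$) | 1/3 | 6/7 | 2/15 |
| Normal | 0 | 1 | 0 |
| Normal × logistic, at the normal | 1/2 | 1 | 0 |

## 5 Conclusion

For score matching with unknown scale, resistance to outliers comes from exponential tails. Heavier tails let the fitted scale collapse, and lighter tails let one observation dominate. Replacing the $t$ factor of the Baker PDF by a logistic factor gives an estimate that exists, has the optimal breakdown point and is efficient at the normal distribution.

A resistant estimate does not make the selected order equally resistant. No error PDF in our setting protects MIC2 against more than $\tau^*\log n$ outliers asymptotically. Theorem 2 indicates the remedy: to withstand $m_n=o(n)$ outliers, choose a factor satisfying (2.3) with $a_n\ge(1+\delta)m_n/\tau(f_*)$ for some $\delta>0$.

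We have not treated the cases of equality in Theorems 1 and 2, asymmetric errors, or contamination of time series, where one outlier enters several rows. Our results concern global maximizers of a non-concave objective, and we have not studied how to compute them.

## A Appendix

Throughout, $e_j$ denotes the $j$th coordinate vector. By a *standardized residual* we mean $(y-x^T\beta)/s$.

### A.1 Proof of Lemma 1

The function $u=\sqrt f$ satisfies $u''=-wu/4$. If $w\le0$ everywhere, then $u$ is positive and convex on $\mathbb R$, so it is not square-integrable. This proves (1).

Next, compare the identity $2\psi'=\psi^2+w$ with the equation $2v'=v^2-t^2$, where $t\ge0$. A solution that starts above $t$ becomes infinite at a finite point. A solution that starts below $t$ tends to $-t$. Since $\psi$ is finite everywhere, we obtain two facts.

(a) If $w\ge-t^2$ on $[z_0,\infty)$, then $\psi\le t$ there, and $\liminf_{z\to\infty}\psi\ge-t$.

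(b) If $w\le-t^2<0$ on $[z_0,\infty)$, then $\psi\ge t$ there. Otherwise $\limsup_{z\to\infty}\psi\le-t$, so $f$ would eventually increase.

Similarly, $w\ge\delta>0$ on $[z_0,\infty)$ would force $\psi$ to become infinite. Hence $w(\infty)=-c^2$ for some $c\in[0,\infty]$. Applying (a) with $t>c$ and (b) with $0<t<c$ gives $\psi\to c$, and integration gives the second limit in (2). Finally, (a) applied to $f(z)$ and $f(-z)$ gives (3). ∎

### A.2 Proofs of Theorem 1 and Corollary 1

**Lemma 2.** *Under Assumptions 1–2, $L=\sup_\eta\bar w(\eta)$ is finite and the minimum in (2.2) is attained. For each $0\le q<b$ there is a $T>0$ with the following property. If at most $qn$ of the numbers $z_1,\ldots,z_n$ lie in $(-T,T)$, then $\sum_iw_\eta(z_i)\le0$ for every $\eta$.*

*Proof.* By Assumptions 1–2 and Lemma 1, $w_\eta(z)$ is upper semicontinuous on the compact space $[0,\infty]\times\mathcal H$, with values in $[-\infty,\infty)$. So $\bar w$ is upper semicontinuous, while $c$ and the ratio in (2.2) are lower semicontinuous. This gives the first two claims.

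The function $q\bar w(\eta)+(1-q)w_\eta(z)$ is upper semicontinuous. It is negative on $\{\infty\}\times\mathcal H$ because $q<b$. By compactness, it is negative on $[T,\infty]\times\mathcal H$ for some $T>0$. If $N\le qn$ of the $z_i$ lie in $(-T,T)$, then, as $w_\eta$ is even,
$$\sum_iw_\eta(z_i)\le\bar w(\eta)\Big\{N-\frac{(n-N)q}{1-q}\Big\}=\bar w(\eta)\,\frac{N-qn}{1-q}\le0 .\qquad∎$$

*Proof of Theorem 1.* Let $\eta_0$ attain the minimum in (2.2). Write $\bar w=\bar w(\eta_0)$ and $c=c(\eta_0)$, and let $z_1$ maximize $w_{\eta_0}$. At the parameter
$$\theta_s=(-sz_1e_1,\ s,\ \eta_0),$$
the standardized residuals are $z_1+y_i/s$. Taking $s$ large shows that
$$\sup GIC>0\quad\text{for every sample, in every }M_k. \tag{A.1}$$

(1) By general position, there is a $\gamma>0$ such that, for every $\beta$, any $p+1$ rows of $Z$ include one with $|y_i-x_i^T\beta|\ge\gamma(1+\|\beta\|)$. So in any sample in $\mathcal B_m(Z)$, at most $m+p$ rows violate this inequality. Lemma 2 with $q=(m+p)/n$ gives $GIC\le0$ whenever $sT\le\gamma(1+\|\beta\|)$. Also $GIC\le L/s^2$ everywhere. Hence, for every $g>0$,
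$$\{GIC\ge g\}\subset\Theta_g:=\{\theta:\ \gamma(1+\|\beta\|)/T\le s\le(L/g)^{1/2}\}. \tag{A.2}$$
The set $\Theta_g$ is compact and does not depend on the contamination. Together with (A.1) and continuity, this proves existence.

(2) By (A.2), it suffices to bound $\sup GIC$ below by a positive constant on $\mathcal B_m(Z)$. Here $b<1$, so $c<\infty$. Define $\delta>0$ by
$$2n\delta=(n-m)\bar w-mc^2=(\bar w+c^2)\{n(1-b)-m\}.$$
Choose $0<r<R$ such that $w_{\eta_0}(z_1+v)\ge\bar w-\delta$ for $|v|\le r$, and $w_{\eta_0}(z_1+v)\ge-c^2-\delta$ for $|v|\ge R$. Using the original responses, put
$$s_0=(1+\max_i|y_i|)/r,\qquad s_j=s_0(R/r)^j .$$
The $m+1$ intervals $(rs_j,Rs_j)$, $0\le j\le m$, are disjoint. So one of them contains the absolute value of no replaced response. At the corresponding $\theta_{s_j}$, every retained row has $w\ge\bar w-\delta$ and every replaced row has $w\ge-c^2-\delta$. Hence $GIC(\theta_{s_j})\ge\delta/s_m^2$.

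(3) Since $nb<m+p\le n$, again $c<\infty$. Choose $p$ rows with linearly independent $x_i$, and let $\beta_0$ fit them exactly. By general position, it fits no other row of $Z$. Move $m$ further responses onto this hyperplane. At $(\beta_0-sz_1e_1,s,\eta_0)$, as $s\to0$,
$$ns^2GIC\to(m+p)\bar w-(n-m-p)c^2=(\bar w+c^2)(m+p-nb)>0 .$$

(4) Fix a compact set of values of $(\beta,s)$, and take $T$ from Lemma 2 with $q=(n-m)/n<b$. Make $m$ responses so large that their standardized residuals exceed $T$ throughout this set. Then $GIC\le0$ on the set for every $\eta$, so by (A.1) it contains no maximizer. ∎

*Proof of Corollary 1.* In case (1), $c(\eta_0)=0$. At $((y_1-sz_1)e_1,s,\eta_0)\in M_1$, we have $ns^2GIC\to\bar w\,\#\{i:y_i=y_1\}>0$ as $s\to0$. In case (3), $0<b<1$ because the minimum in (2.2) is attained.

In case (2), $b=1$, and Theorem 1(4) gives breakdown with $m=1$. For the selection claim, replace one row by $(e_1+R^2e_p,\ R)$. The inclusion (A.2) holds because $1<n-p$. For $k<K$, the model $M_k$ ignores the last covariate. Given $g>0$, Lemma 2 with $q=(n-1)/n$ shows that $GIC\le0$ on $M_k\cap\Theta_g$ for large $R$. Thus $G_k\to0$ as $R\to\infty$.

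In $M_K$, take $\beta=-sz_1e_1+e_p/R$ and $\eta=\eta_0$. For a fixed large $s$, all standardized residuals are close to $z_1$, uniformly in $R\ge1$. So $G_K$ stays bounded away from zero, and MIC selects $M_K$ for large $R$. ∎

### A.3 Proof of Proposition 1

In this section and the next, Assumptions 1–4 hold, $b>0$, and $m=m_n=o(n)$. Probabilities are outer probabilities where necessary. Since $c(\eta^*)>0$, the PDF $f_*$ decays at least exponentially. This justifies the integrations by parts below. It also gives $W$ and the derivatives used below square-integrable envelopes on compact parameter sets.

We use three standard facts (van der Vaart 1998, Chapter 19).

- The law of large numbers holds uniformly over a Vapnik–Chervonenkis class of sets.
- It also holds uniformly over a family that is continuous in a compact parameter and has an integrable envelope.
- A family that is Lipschitz in a bounded Euclidean parameter, with square-integrable envelope and Lipschitz constant, has a tight and asymptotically equicontinuous empirical process.

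In addition, if $F_i\ge0$ are independent, identically distributed and integrable, then
$$\max_{|J|\le m}\ \frac1n\sum_{i\in J}F_i=o_p(1). \tag{A.3}$$
Indeed, for every $B$ the left side is at most $Bm/n+n^{-1}\sum_iF_i1\{F_i>B\}$.

Put $H=I(f_*)/s^{*2}$. Write $\widetilde{GIC}$ for the objective on a sample in $\mathcal B_m(Z)$. The maximum $G_k$ and the maximizer $\hat\theta_k$ in $M_k$ refer to that sample.

**Lemma 3.** *With probability tending to one, every $M_k$ has an MGICE on every sample in $\mathcal B_m(Z)$. Consider any collection of these samples on which, uniformly,*
$$\widetilde{GIC}(\theta^*)\ge H-o_p(1). \tag{A.4}$$
*Uniformly over this collection, $\hat\theta_k\to\theta^*$ and $G_k\to H$ in probability for $k\ge k_0$. Under (2.3), with probability tending to one, $MIC(k)<MIC(k_0)$ for all $k<k_0$ throughout the collection.*

*Proof.* Every hyperplane through the origin has probability zero under the law of $(x,y)$. By compactness of the unit sphere, there is a $\gamma>0$ such that
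$$P\{|y-x^T\beta|<\gamma(1+\|\beta\|)\}\le b/4\quad\text{for all }\beta .$$
These slabs form a Vapnik–Chervonenkis class. So with probability tending to one, each contains at most $bn/2$ rows of any sample in $\mathcal B_m(Z)$. Lemma 2 with $q=b/2$ now gives (A.2), with $\gamma$ and $T$ independent of $n$. This and (A.1) prove existence. They also give a fixed compact set $\Theta'\ni\theta^*$ outside which $\widetilde{GIC}<H/2$.

Integration by parts gives $EW(\theta)=H-D(\theta)$, where
$$D(\theta)=E\left[\frac1s\psi_\eta\Big(\frac{y-x^T\beta}{s}\Big)-\frac1{s^*}\psi_*(\varepsilon)\right]^2$$
is the Fisher divergence. It is continuous. If $D(\theta)=0$, the two conditional PDFs coincide for almost every $x$. Their centres of symmetry then agree, and Assumption 3 gives $\theta=\theta^*$.

On $\Theta'$, the inserted rows contribute at most $mL/(ns^2)=o(1)$. The deleted rows contribute $o_p(1)$ by (A.3). The uniform law of large numbers therefore gives
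$$\widetilde{GIC}(\theta)\le H-D(\theta)+o_p(1),$$
uniformly over $\Theta'$ and $\mathcal B_m(Z)$. With (A.4), this proves the claims for $k\ge k_0$. For $k<k_0$, the function $D$ is bounded away from zero on $M_k\cap\Theta'$, and $C(n,k)\to1$ gives the last claim. ∎

**Lemma 4.** *There is a neighbourhood $U$ of $\theta^*$ in $\Theta$ such that*
$$\sup_{(\beta,s,\eta)\in U}\ \max_{|J|\le m}\ \sum_{i\notin J}\{W_i(\beta,s,\eta)-W_i(\beta^*,s,\eta)\}\le O_p(1)+m\,o_p(1),$$
*where the $W_i$ are evaluated on the uncontaminated sample.*

*Proof.* Integration by parts gives $Ew_*''=E(w_*'\psi_*)$ and $E(\psi_*\psi_*'')=E(\psi_*^2\psi_*')-E\psi_*'^2$. Since $w_*'=2\psi_*''-2\psi_*\psi_*'$, it follows that
$$Ew_*''(\varepsilon)=-2E\psi_*'(\varepsilon)^2<0 .$$
So the mean Hessian of $W$ in $\beta$ at $\theta^*$, namely $s^{*-4}Ew_*''(\varepsilon)\,Exx^T$, is negative definite. Take $U$ to be a small compact convex product neighbourhood. By the uniform law of large numbers and (A.3), there is a $\lambda>0$ such that, with probability tending to one, the $\beta$-Hessian of $\sum_{i\notin J}W_i$ has all eigenvalues at most $-\lambda n$ on $U$, for all $|J|\le m$.

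The $\beta$-gradient of $\sum_iW_i$ at $(\beta^*,s,\eta)$ is $-s^{-3}S_n(s,\eta)$, where
$$S_n(s,\eta)=\sum_{i=1}^nx_i\,w_\eta'(s^*\varepsilon_i/s).$$
Since $w_\eta'$ is odd, $S_n(s,\eta)$ has mean zero for every $(s,\eta)$. Its summands form a Lipschitz family, so $\sup_U\|S_n\|=O_p(\sqrt n)$.

Let $F_i$ be their envelope. By (A.3), deleting the rows in $J$ changes $S_n$ by at most
$$\sqrt m\,\Big(\sum_{i\in J}F_i^2\Big)^{1/2}=\sqrt{mn}\,o_p(1).$$
By Taylor's theorem, the sum in the lemma is at most the squared norm of its gradient at $\beta^*$ divided by $2\lambda n$. This proves the bound. ∎

*Proof of Proposition 1.* Take $m=0$. Then (A.4) is the law of large numbers, and Lemma 3 gives existence and consistency. Expanding the first-order condition in $\beta$ alone gives
$$0=S_n(\hat s,\hat\eta)-\frac n{\hat s}\{Ew_*''(\varepsilon)\,Exx^T+o_p(1)\}(\hat\beta-\beta^*).$$
By asymptotic equicontinuity, $S_n(\hat s,\hat\eta)=S_n(s^*,\eta^*)+o_p(\sqrt n)$. The central limit theorem completes the proof. ∎

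### A.4 Proof of Theorem 2

Write $I=I(f_*)$, $\omega=\omega(f_*)$ and $\tau=\tau(f_*)$. Let $z_1$ maximize $w_*$. If $\omega<\infty$, replacing $m$ rows changes $GIC(\theta^*)$ by at most $m\omega/(ns^{*2})$, so (A.4) holds on all of $\mathcal B_m(Z)$.

(1) Here $m=m_n=O(a_n)=o(n)$, so Lemma 3 applies and excludes $k<k_0$. Let $k>k_0$ and $\hat\theta_k=(\hat\beta,\hat s,\hat\eta)$. Compare $\hat\theta_k$ with $(\beta^*,\hat s,\hat\eta)$, which belongs to $M_{k_0}$. Lemma 4 bounds the gain on the retained rows, and each inserted row gains at most $\omega(f_{\hat\eta})/\hat s^2$. Thus, uniformly over $\mathcal B_m(Z)$,
$$n(G_k-G_{k_0})\le m\omega/s^{*2}+o_p(a_n).$$
Since $G_{k_0}\to I/s^{*2}$ and $\log(1+v)\le v$,
$$n\log(G_k/G_{k_0})\le m/\tau+o_p(a_n).$$
The right side is smaller than $a_n$ with probability tending to one. By (2.3), $n\log\{C(n,k_0)/C(n,k)\}\ge a_n$ for large $n$. Hence $MIC(k)<MIC(k_0)$.

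(2) Choose $\rho$ with $\tau<\rho<\liminf m_n/a_n$, and use only $m=\lceil\rho a_n\rceil$ outliers. Choose $z_0$ such that $\Delta=w_*(z_1)-w_*(z_0)$ satisfies $\rho\Delta>I$. With $j=p_{k_0}+1$, replace each of the first $m$ rows by
$$x^\circ=e_1+te_j,\qquad y^\circ=\beta_1^*+s^*z_0 .$$
Since $\beta_j^*=0$, these rows have standardized residual $z_0$ at $\theta^*$. So (A.4) holds uniformly in $t$.

The fit $(\hat\beta,\hat s,\hat\eta)$ of $M_{k_0}$ does not depend on $t$. It is consistent by Lemma 3, so it gives the outliers the standardized residual $z_0+o_p(1)$. In $M_{k_0+1}$, keep this fit and set the $j$th coefficient to $(y^\circ-\hat\beta_1-\hat sz_1)/t$. The outliers now have standardized residual exactly $z_1$. For the given sample, the effect on the other rows vanishes as $t\to\infty$. Choose $t$ so large that their sum of $W_i$ falls by at most 1. Then
$$n(G_{k_0+1}-G_{k_0})\ge m\{\Delta/s^{*2}+o_p(1)\}. \tag{A.5}$$
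Because $m=o(n)$ and $G_{k_0}\to I/s^{*2}$,
$$n\log(G_{k_0+1}/G_{k_0})\ge a_n\{\rho\Delta/I+o_p(1)\}.$$
So $MIC(k_0+1)>MIC(k_0)$ with probability tending to one. Lemma 3 excludes the smaller orders.

(3) Let $c=c(\eta^*)$. Log-concavity gives $w_*\ge-\psi_*^2\ge-c^2$, so $\omega=w_*(z_1)+c^2<\infty$. Take $\rho$ and $m$ as in (2). It suffices to prove (A.5) with $\Delta=\omega$.

Put $r=p_{k_0}$, so that $M_{k_0}$ consists of the polynomials of degree less than $r$. Let $(P_0,s_0,\eta_0)$ be the polynomial, scale and shape of its MGICE on the last $n-m$ rows. This fit is consistent by Lemma 3. For $t\ge n$, replace the first $m$ rows by
$$u_i=it,\qquad y_i=P_0(u_i)+s_0z_1+t^{-1/2}u_i^r,\qquad i=1,\ldots,m .$$

Let $P$ be any polynomial of degree less than $r$. On any $r+1$ of these nodes, the $r$th divided difference of the residuals $y_i-P(u_i)$ equals $t^{-1/2}$. It is also at most $(r+1)t^{-r}$ times their largest absolute value. Hence all but at most $r$ outliers have absolute residual at least $t^{1/2}/(r+1)$.

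By Lemma 3, the fit of $M_{k_0}$ to the contaminated sample is consistent, uniformly in $t$. By Assumption 2, the outliers therefore contribute at most $m\{-c^2/s^{*2}+o_p(1)\}$ to $nG_{k_0}$. The retained rows contribute at most their value at $(P_0,s_0,\eta_0)$.

In $M_{k_0+1}$, use the polynomial $P_0+t^{-1/2}u^r$ with $(s_0,\eta_0)$. The outliers contribute $m\{w_*(z_1)/s^{*2}+o_p(1)\}$. For large $t$, the retained rows contribute within 1 of their value at $(P_0,s_0,\eta_0)$. Subtraction gives (A.5) with $\Delta=\omega$. ∎

### A.5 Proof of Theorem 3

By Lemma 1, $\sup w>0$. Also $\inf w<0$, since otherwise Lemma 1(3) would give $\psi\equiv0$. Rescale so that $\sup w=1$, and put $t=\tan\vartheta$. Then $\omega(f)=1+t^2=\cos^{-2}\vartheta$, and
$$2\psi'\le1+\psi^2,\qquad|\psi|\le t,$$
the second inequality again by Lemma 1(3). We must show that
$$I(f)\le J:=\frac{\vartheta t}{1+\vartheta t}=\frac{\vartheta}{\vartheta+\cot\vartheta}.$$

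Define
$$Q(v)=(1+J)v-(1-J)(1+v^2)\arctan v .$$
Then $Q'(v)=2J-2(1-J)v\arctan v$. This is nonnegative for $|v|\le t$, because $J/(1-J)=t\arctan t$. Direct substitution also gives
$$\tfrac12(1+v^2)Q'(v)-vQ(v)=J-v^2 .$$
Both $\psi$ and $\psi'=(w+\psi^2)/2$ are bounded. So $Q(\psi)f$ and its derivative are integrable, and the derivative integrates to zero. Therefore
$$0=\int\{Q'(\psi)\psi'-\psi Q(\psi)\}f\le\int\{\tfrac12(1+\psi^2)Q'(\psi)-\psi Q(\psi)\}f=J-I(f).$$
This proves the inequality.

For sharpness, fix any $\vartheta\in(0,\pi/2)$, define $t$ and $J$ as above, and let
$$f_0(z)=\begin{cases}\cos^2(z/2),&|z|\le2\vartheta,\\ \cos^2\vartheta\ e^{-t(|z|-2\vartheta)},&|z|>2\vartheta .\end{cases}$$
Its function $\psi_0$ equals $\tan(z/2)$ in the centre and $\pm t$ in the tails. Thus $\psi_0$ is odd, nondecreasing and Lipschitz, and $2\psi_0'\le1+\psi_0^2$ almost everywhere. Integration gives $\int f_0=2(\vartheta+\cot\vartheta)$ and $\int\psi_0^2f_0=2\vartheta$. Hence $I(f_0)=J$.

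Let $\psi_\delta$ be the convolution of $\psi_0$ with a smooth even PDF supported on $[-\delta,\delta]$, and put $f_\delta(z)=\exp(-\int_0^z\psi_\delta)$. Then $f_\delta$ is even and log-concave. It satisfies Assumptions 1, 2 and 4, because $\psi_\delta$ is smooth and equals $\pm t$ outside a bounded interval.

As $\delta\to0$, we have $\psi_\delta\to\psi_0$ uniformly. Convolving the inequality for $\psi_0'$ gives $\sup w_\delta\le1+o(1)$, while $\inf w_\delta=-t^2$. Dominated convergence gives $I(f_\delta)\to J$. So $\liminf\tau(f_\delta)\ge\varphi(\vartheta)$. Taking $\vartheta$ to maximize $\varphi$ completes the proof. ∎

### A.6 Proof of Theorem 4

Write $A(y-\mu)=ru$ with $r\ge0$ and $\|u\|=1$, and put $w=2V''-V'^2$. The objective at $y$ is
$$W=w(r)\|Au\|^2+\frac{2V'(r)}r\big(\operatorname{tr}A^2-\|Au\|^2\big), \tag{A.6}$$
where $V'(r)/r$ is read as $V''(0)$ at $r=0$.

(1) The function $e^{-V}$ is integrable on $\mathbb R$, and $w(\infty)=-c^2$. By Lemma 1, $w$ has a positive maximum $\bar w$ at some $r_1\ge0$. For $\delta,R,t>0$, take
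$$B=\delta I_d+(1-\delta)e_2e_2^T,\qquad y_n=Re_1,\qquad A=tB,\qquad\mu=y_n-r_1e_2/t,$$
with $R$ so large that $y_n$ differs from the other points. Then $A(y_n-\mu)=r_1e_2$. For $i<n$, let $u_i$ be the unit vector in the direction of $B(y_i-y_n)$. By (A.6), as $t\to\infty$,
$$\frac{n\,GIC}{t^2}\to\bar w+2(d-1)\delta^2\,\frac{V'(r_1)}{r_1}-c^2\sum_{i<n}\|Bu_i\|^2 .$$
As $R\to\infty$, we have $u_i\to-e_1$ and $\|Bu_i\|^2\to\delta^2$. Choose first $\delta$ small and then $R$ large. The limit is then positive, so GIC is unbounded.

(2) Here $w(r)=-\{1+o(1)\}V'(r)^2$ and $V'(r)\to\infty$. On a compact parameter set, the eigenvalues of $A$ are bounded away from zero and infinity. So (A.6) tends to $-\infty$ uniformly on this set as $\|y_n\|\to\infty$, and GIC is eventually negative there. On the other hand, $GIC\to0$ as $A\to0$ with the sample and $\mu$ fixed, so $\sup GIC\ge0$. The compact set therefore contains no maximizer. ∎
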